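# Weak Stackelberg Problems from Perturbed Data: Single Limits, Extrapolation and Rates for Molodtsov's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molodtsov's method replaces a weak Stackelberg problem by a sequence of strong ones. For variationally convergent perturbations on sequentially compact spaces, we prove that the values converge in a single limit, without convexity, once the regularization parameter stays above a threshold. For continuous subanalytic data on a compact set, with objectives known within $\delta$, an extrapolation of penalized Molodtsov problems recovers the weak value with error $O(\delta\log^\kappa(1/\delta))$, where $\kappa$ depends on the problem. If the follower's value function is continuous, an exact lower Stackelberg equilibrium is recovered at the same rate, for almost every choice of an auxiliary vector. No method achieves one $\kappa$ for all these problems. For polynomial data of degree $d$ on boxes of fixed dimensions $p$ and $q$, the worst Hölder exponent of the unmodified method has order $d^{-(pq+p+q)}$.

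**Keywords:** Weak Stackelberg problems, Molodtsov's method, data perturbations, epiconvergence, extrapolation, rates of convergence.

## 1. Introduction

Take nonempty subsets $X$ and $Y$ of Hausdorff spaces, a leader's cost $f_1:X\times Y\to\mathbf R$ and a follower's cost $f_2:X\times Y\to\mathbf R\cup\{+\infty\}$. The weak Stackelberg problem is

$$S\ \begin{cases}\operatorname*{Min}\limits_{x\in X}\ w_1(x),\qquad w_1(x)=\sup\limits_{y\in M_2(x)}f_1(x,y),\\[2mm] M_2(x)=\operatorname*{Argmin}\limits_{y\in Y}f_2(x,y).\end{cases}$$

Its value $v_1=\inf_X w_1$ need not be attained. One therefore considers the set $\overline M_1$ of minimizers of the lower semicontinuous envelope $\overline w_1$, and the *lower Stackelberg equilibria*. These are the pairs with $y\in M_2(x)$ and $f_1(x,y)\le v_1$. Such a pair is *exact* when $f_1(x,y)=v_1$.

Molodtsov [19] approximates $S$ by the strong problems

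$$Q^{\beta,\gamma}\ \begin{cases}\operatorname*{Min}\limits_{x\in X}\ m_1(x,\beta,\gamma),\qquad m_1(x,\beta,\gamma)=\inf\limits_{y\in M(x,\beta,\gamma)}f_1(x,y),\\[2mm] M(x,\beta,\gamma)=\{\gamma\text{-minimizers on }Y\text{ of }g(x,\cdot,\beta)\},\qquad g=f_2-\beta f_1,\end{cases}$$

whose values are denoted by $t_1(\beta,\gamma)$. Under semicontinuity assumptions, Loridan and Morgan [18] proved that $t_1\to v_1$ and that $m_1$ epiconverges to $\overline w_1$, as $\beta$ and $\gamma/\beta$ tend to zero. For general perturbations of the data their conclusions are weaker, as they point out. They obtain iterated limits of values, one diagonal sequence under strict quasiconvexity, and lower equilibria which need not be exact. No rate is given.

Later work is surveyed in [7] and [23]. It includes the stability of lower equilibria [6] and of strong problems [22], and the convergence of other approximations of $S$ ([5], [21]). Error estimates have been obtained under Hoffman-type or residual error bounds for the follower ([4], [25]). For polynomial data, explicit Hölder exponents are known for the follower's solution map [14] and, under a constraint qualification, for semi-infinite systems [17].

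After the elementary inequalities of section 2, we go beyond [18] in three ways.

Section 3 keeps the compactness and variational convergence assumptions of [18]. We show that all parameters above a threshold give convergence in a single limit. The limit equilibria are exact when the leader's costs converge continuously.

Section 4 contains the main result, Proposition 2. The data are continuous and subanalytic on a compact set, and both costs are perturbed arbitrarily by at most $\delta$. One explicit rule, which solves $O(\log^{3/2}(1/\delta))$ strong problems globally, finds $v_1$ with error $O(\delta\log^\kappa(1/\delta))$. If the follower's value function is continuous, it also finds an exact lower equilibrium at this rate, for almost every value of an auxiliary vector. Thus the power of $\delta$ is one, however degenerate the follower's problem may be. The power $\kappa$ and the constants depend on the problem, and Proposition 3 shows that no rule has a universal $\kappa$.

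Section 5 measures what is gained. For polynomial data of degree $d$ on a compact subset of $\mathbf R^p\times\mathbf R^q$, with $p$, $q$ and the number of constraints fixed, the unmodified method has error $O(\beta^{1/D})$ with $D=O(d^{pq+p+q})$. No constraint qualification is needed, and this order is attained on boxes.

## 2. Molodtsov inequalities

Write $v_2(x)=\inf_Y f_2(x,\cdot)$, $M_2(x,\varepsilon)=M(x,0,\varepsilon)$ and $w_1(x,\varepsilon)=\sup_{M_2(x,\varepsilon)}f_1(x,\cdot)$. Throughout, $v_2$ is finite and $|f_1|\le c$. The next lemma is essentially [18, Propositions 1 and 2], where $\beta'=0$.

**LEMMA 1** *Let $0\le\beta'<\beta$, $y\in M(x,\beta,\gamma)$ and $y'\in M(x,\beta',\gamma')$. Then $y\in M_2(x,\gamma+2\beta c)$ and*

$$f_1(x,y')\le f_1(x,y)+\frac{\gamma+\gamma'}{\beta-\beta'}.\tag{2.1}$$

*In particular, for every $\varepsilon\ge0$,*

$$w_1(x,\varepsilon)\le f_1(x,y)+\frac{\varepsilon+\gamma}{\beta}.\tag{2.2}$$

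**Proof:** The first assertion follows from $|g-f_2|\le\beta c$. To get (2.1), add the inequalities $g(x,y,\beta)\le g(x,y',\beta)+\gamma$ and $g(x,y',\beta')\le g(x,y,\beta')+\gamma'$. Taking $\beta'=0$ gives (2.2). ■

## 3. Molodtsov values and solutions under general perturbations

An index $n$ marks the objects built from perturbed costs $f_{1,n}$ and $f_{2,n}$. We use the following assumptions.

(3.1) $X$ and $Y$ are sequentially compact, $|f_{1,n}|\le c$, and each $v_{2,n}$ is finite.

(3.2) If $(x_n,y_n)\to(x,y)$, then $\liminf f_{i,n}(x_n,y_n)\ge f_i(x,y)$ for $i=1,2$.

(3.3) If $x_n\to x$ and $y\in Y$, some sequence $y_n\to y$ satisfies $\limsup f_{2,n}(x_n,y_n)\le f_2(x,y)$.

(3.4) Every $x$ is the limit of a sequence $\bar x_n$ such that $\limsup f_{1,n}(\bar x_n,y_n)\le f_1(x,y)$ whenever $y_n\to y$.

These correspond to (5.1)–(5.6) of [18]. The requirement $y_n\to y$ in (3.3) is not printed there, but it is needed. Otherwise one could take $Y=[0,1]$, $f_1=f_{1,n}=f_{2,n}=y$ and $f_2=0$, for which $v_1=1$ while $t_{1,n}(\beta,\gamma)=0$ for $\beta<1$.

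**PROPOSITION 1** *Under (3.1)–(3.4) there are positive numbers $\rho_n\to0$ with the following property. Let $\rho_n\le\beta_n\to0$, $\gamma_n>0$ and $\gamma_n/\beta_n\to0$. Then:*

*i) $t_{1,n}(\beta_n,\gamma_n)\to v_1$.*

*ii) If $X$ is metrizable, $m_{1,n}(\cdot,\beta_n,\gamma_n)$ epiconverges to $\overline w_1$.*

*iii) Let $y_n\in M_n(x_n,\beta_n,\gamma_n)$ satisfy $f_{1,n}(x_n,y_n)\le t_{1,n}(\beta_n,\gamma_n)+o(1)$. Every subsequential limit $(x^*,y^*)$ is a lower Stackelberg equilibrium. It is exact if $f_{1,n}$ converges continuously to $f_1$, and $x^*\in\overline M_1$ if $X$ is metrizable.*

**Proof:** The assumptions pass to subsequences, by filling the missing indices with the limit point. If $x_n\to x$, then (3.2), (3.3) and the compactness of $Y$ give $v_{2,n}(x_n)\to v_2(x)$. By (3.2) and Lemma 1, subsequential limits of points $y_n\in M_n(x_n,\beta_n,\gamma_n)$ then lie in $M_2(x)$, whenever $\beta_n,\gamma_n\to0^+$. In particular $w_1$ is bounded, and (3.4) gives

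$$\limsup m_{1,n}(\bar x_n,\beta_n,\gamma_n)\le w_1(x).\tag{3.5}$$

If $X$ is metrizable, put $u_j(x)=\inf_{x'}[w_1(x')+j\operatorname{dist}(x,x')]$, so that $u_j$ increases to $\overline w_1$. Otherwise put $u_j\equiv v_1$. In both cases $u_j$ is continuous and $v_1\le u_j\le w_1$. We claim that for each $j$ there is $n_j$ such that

$$w_{1,n}(x,j^{-2})\ge u_j(x)-1/j\qquad(x\in X,\ n\ge n_j).$$

If not, the inequality fails along a subsequence at points $x_n\to x$. Given $y\in M_2(x)$, the points $y_n$ of (3.3) belong to $M_{2,n}(x_n,j^{-2})$ for large $n$. So (3.2) gives $f_1(x,y)\le u_j(x)-1/j$. Taking the supremum over $y$ contradicts $u_j\le w_1$.

Take $(n_j)$ strictly increasing. For $n\ge n_1$ let $j(n)=\max\{j:n_j\le n\}$ and $\rho_n=1/j(n)$. By (2.2) with $\varepsilon=\rho_n^2$,

$$m_{1,n}(\cdot,\beta_n,\gamma_n)\ge u_{j(n)}-2\rho_n-\gamma_n/\beta_n.\tag{3.6}$$

Now i) follows from (3.5) and (3.6). In the metrizable case, (3.6) shows that the lower epilimit is at least every $u_j$, hence at least $\overline w_1$. The upper epilimit is lower semicontinuous and, by (3.5), at most $w_1$. This proves ii).

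In iii) we have $f_{1,n}(x_n,y_n)\to v_1$ and $y^*\in M_2(x^*)$. The conclusions follow from (3.2), continuous convergence and ii), respectively. ■

**Remark.** The proof refines the diagonal argument of [18, Corollary 2]. No sequence $(\beta_n)$ suits all perturbations: take $Y=[0,1]$, $f_1=f_{1,n}=y$, $f_2=0$ and $f_{2,n}=2\beta_ny$.

## 4. Extrapolated Molodtsov values and solutions

From now on, $Z$ is a nonempty compact subset of $\mathbf R^p\times\mathbf R^q$ with $p,q\ge1$. Its projection is $X$, its fibres are $K(x)$, and its points are written $z=(x,y)$. The costs are continuous on $Z$, and the follower is restricted to $K(x)$. Put

$$\phi(x,\beta)=\min_{y\in K(x)}g(x,y,\beta),\qquad t(\beta)=t_1(\beta,0).$$

By Lemma 1, $t$ is nondecreasing and $t\ge v_1$. For fixed $x$, the points of $M(x,\beta,0)$ accumulate in $M_2(x)$ as $\beta\to0$. Hence $t(\beta)\to v_1$.

A *$\delta$-perturbation* is any pair of real functions on $Z$ with $|\tilde f_i-f_i|\le\delta$. No regularity is required of it. A tilde marks the objects built from such a pair. In this section we assume:

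(4.1) $Z$ and the graphs of $f_1$ and $f_2$ are subanalytic.

This covers semialgebraic data, and real analytic costs on boxes. We use two facts from [10], where the term is "finitely subanalytic". First, globally subanalytic functions are stable under algebraic operations, composition and partial infima. Second, a bounded globally subanalytic function $\xi:(0,1]\to\mathbf R$ has a convergent Puiseux expansion:

$$\xi(\beta)=\Theta(\beta^{1/m})\ \text{ for small }\beta,\quad\text{with }m\ge1\text{ an integer and }\Theta\text{ holomorphic near }0.\tag{4.2}$$

Extrapolation along a regularization path is classical ([11], [1]), and Puiseux expansions serve this purpose in homotopy methods [20]. Stable extrapolation of analytic functions is studied in [9]. Here we need paths which depend on the data in a Lipschitz way, although $v_1$ is a discontinuous function of the data. We must also do without knowing $m$.

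### A - Penalized Molodtsov problems

For $0<\beta\le1$ and $a\in\mathbf R^{p+q}$ let

$$\Psi(z,\beta)=f_1(z)+\beta^{-2}\,[g(z,\beta)-\phi(x,\beta)],\qquad \tau(\beta,a)=\inf_{z\in Z}\,[\Psi(z,\beta)+\langle a,z\rangle].$$

This is the usual value function penalization of $Q^{\beta,0}$, with a linear tilt. It is again a strong Stackelberg problem: the leader chooses $z$, the follower chooses $y'\in M(x,\beta,0)$, and $\phi(x,\beta)=g(x,y',\beta)$.

Fix $b\in\mathbf R^{p+q}$. With $\mathbf e_i$ the unit vectors, define

$$\xi_0(\beta)=\tau(\beta,0),\qquad \xi_i(\beta)=\frac{\tau(\beta,\beta b+\beta^2\mathbf e_i)-\tau(\beta,\beta b)}{\beta^2}\quad(1\le i\le p+q).$$

A $\delta$-perturbation changes $g$ and $\phi$ by at most $2\delta$, and so changes $\tau$ by at most $5\delta\beta^{-2}$. We allow a further error $\delta\beta^{-2}$ in computing each perturbed value. The computed quantities then satisfy

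$$|\tilde\xi_i(\beta)-\xi_i(\beta)|\le12\,\delta\beta^{-4}\qquad(0\le i\le p+q).\tag{4.3}$$

**LEMMA 2** *Under (4.1), $\xi_0(\beta)\to v_1$ as $\beta\to0$. For almost every $b$, the vector $(\xi_1,\dots,\xi_{p+q})(\beta)$ converges to a point $z^*=(x^*,y^*)\in Z$ such that*

$$x^*\in\overline M_1,\qquad f_1(z^*)=v_1,\qquad y^*\in M_2(x^*)\ \text{ if }v_2\text{ is continuous}.\tag{4.4}$$

**Proof:** Put $\gamma(z,\beta)=g(z,\beta)-\phi(x,\beta)$. By (2.2),

$$v_1\le w_1(x)\le f_1(z)+\gamma(z,\beta)/\beta\le\Psi(z,\beta).\tag{4.5}$$

Hence $v_1\le\xi_0(\beta)\le t(\beta)$, which gives the first assertion.

Let $R=\max_Z|z|$ and set

$$\chi_\beta=\frac{\Psi(\cdot,\beta)-\xi_0(\beta)}{\beta},\qquad \sigma_\beta(a)=\inf_{z\in Z}[\chi_\beta(z)+\langle a,z\rangle].$$

Each $\sigma_\beta$ is concave and $R$-Lipschitz, and $\sigma_\beta(0)=0$. By (4.2), $\sigma_\beta(a)$ has a limit $\sigma(a)$ for every $a$. The convergence is locally uniform and $\sigma$ is concave. Let $b$ be a point where $\sigma$ is differentiable, as almost every point is, and put $z^*=\nabla\sigma(b)$.

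Suppose that $b_\beta\to b$ and that $z_\beta$ attains $\sigma_\beta(b_\beta)$ within $\beta^2$. For all $a$,

$$\sigma_\beta(a)\le\sigma_\beta(b_\beta)+\langle a-b_\beta,z_\beta\rangle+\beta^2.\tag{4.6}$$

So every cluster point of $z_\beta$ is a supergradient of $\sigma$ at $b$, and $z_\beta\to z^*$.

Let $z_\beta$ correspond to $b_\beta=b$, and $z'_\beta$ to $b_\beta=b+\beta\mathbf e_i$. Since $\xi_i(\beta)=[\sigma_\beta(b+\beta\mathbf e_i)-\sigma_\beta(b)]/\beta$, two applications of (4.6) give

$$(z'_\beta)_i-\beta\le\xi_i(\beta)\le(z_\beta)_i+\beta.$$

Thus $\xi_i(\beta)\to z_i^*$.

Finally, $\chi_\beta(z_\beta)\le2R|b|+1$, so $\Psi(z_\beta,\beta)\to v_1$ and $\gamma(z_\beta,\beta)=O(\beta^2)$. By (4.5), both $w_1(x_\beta)$ and $f_1(z_\beta)$ tend to $v_1$. Lemma 1 gives $f_2(z_\beta)\le v_2(x_\beta)+O(\beta)$. Passing to the limit proves (4.4). ■

### B - The extrapolation rule

Given $0<\delta\le1/2$, let $n=\lceil\log_2(1/\delta)\rceil$. For $j=1,\dots,n$ set

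$$\vartheta_j=\frac{(2j-1)\pi}{4n},\qquad u_j=\frac14\sin^2\vartheta_j,\qquad \lambda_j=\frac{(-1)^{j-1}}{n}\cot\vartheta_j.$$

Let $l_{\max}$ be the largest integer $l$ with $l!\le\sqrt n$. For a function $\tilde\xi$ and $1\le l\le l_{\max}$, define

$$E_l=\sum_{j=1}^n\lambda_j\,\tilde\xi\big(u_j^{\,l!}\big),\qquad r_l=25\,\delta\,(4n)^{8\cdot l!}.$$

Following Lepskii's selection principle [16], let $\hat l$ be the least $l\le l_{\max}$ such that

$$|E_l-E_{l'}|\le2r_{l'}\qquad\text{whenever }l<l'\le l_{\max}.$$

The output is $\mathcal E_\delta(\tilde\xi)=E_{\hat l}$. Our estimates are

$$\hat v=\mathcal E_\delta(\tilde\xi_0),\qquad \hat z=\big(\mathcal E_\delta(\tilde\xi_i)\big)_{1\le i\le p+q}.$$

They use only $Z$, $\delta$, $b$ and the perturbed costs. At most $(p+q+2)n^{3/2}$ strong problems are solved.

**PROPOSITION 2** *Assume (4.1).*

*i) There are constants $C$, $\kappa$ and $\delta_0>0$, depending on the problem, such that for every $\delta\le\delta_0$ and every $\delta$-perturbation,*

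$$|\hat v-v_1|\le C\,\delta\log^\kappa(1/\delta).$$

*ii) For almost every $b$ there is a point $z^*\in Z$ satisfying (4.4) such that, in the same sense and with constants depending also on $b$,*

$$|\hat z-z^*|\le C\,\delta\log^\kappa(1/\delta).$$

*If $v_2$ is continuous, for instance if $K(x)$ does not depend on $x$, then $z^*$ is an exact lower Stackelberg equilibrium.*

**Proof:** Let $\xi$ be one of the functions $\xi_i$, with $b$ as in Lemma 2. It is globally subanalytic and $|\xi|$ is bounded, so (4.2) holds. The number $\Theta(0)$ is the limit found in Lemma 2.

Choose $\rho>0$ such that $\Theta$ is holomorphic near the disc $|\zeta|\le\rho$ and (4.2) holds for $\beta^{1/m}\le\rho$. Let $C_0$ bound $|\Theta|$ on this disc. Choose $l_0\ge m$ with $2^{-l_0!/m}\le\rho$.

Let $l\ge l_0$ and $k=l!$. Then $\Theta_k(u)=\Theta(u^{k/m})$ is holomorphic near the disc $|u|\le1/2$ and is bounded there by $C_0$. Moreover $\Theta_k(u_j)=\xi(u_j^k)$.

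The $u_j$ are the zeros of $T_n(1-8u)$, where $T_n$ is the Chebyshev polynomial. Their Lagrange weights at $u=0$ are

$$\frac{T_n(1)}{(1-\cos2\vartheta_j)\,T_n'(\cos2\vartheta_j)}=\frac{(-1)^{j-1}\sin2\vartheta_j}{n(1-\cos2\vartheta_j)}=\lambda_j.$$

The polynomial $\Omega(u)=\prod_j(u-u_j)$ satisfies $|\Omega(0)|=2\cdot16^{-n}$, and $|\Omega(u)|\ge4^{-n}$ for $|u|=1/2$. Hermite's formula [24, Chapter 11] gives

$$\Big|\Theta(0)-\sum_j\lambda_j\xi(u_j^k)\Big|=\Big|\frac1{2\pi i}\oint_{|u|=1/2}\frac{\Omega(0)\,\Theta_k(u)}{\Omega(u)\,u}\,du\Big|\le2C_04^{-n}\le2C_0\delta^2.$$

Next, $\tan\vartheta\ge\vartheta$ and $\sin\vartheta\ge2\vartheta/\pi$ on $(0,\pi/2)$. Therefore

$$|\lambda_j|\le\frac4{(2j-1)\pi},\qquad u_j\ge\frac{(2j-1)^2}{16n^2},\qquad \sum_j|\lambda_j|u_j^{-4k}\le2(4n)^{8k}.$$

By (4.3), the perturbation contributes at most $24\delta(4n)^{8k}$ to $E_l$.

Take $\delta$ so small that $2C_0\delta\le1$ and $l_{\max}\ge l_0$. Then

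$$|E_l-\Theta(0)|\le r_l\qquad(l_0\le l\le l_{\max}).$$

Since $r_l$ increases with $l$, the index $l_0$ passes the test. Hence $\hat l\le l_0$ and $|E_{\hat l}-E_{l_0}|\le2r_{l_0}$. It follows that

$$|\mathcal E_\delta(\tilde\xi)-\Theta(0)|\le3r_{l_0}=75\,\delta\,(4n)^{8\cdot l_0!}.$$

Lemma 2 now gives i) and ii). ■

**Remark.** Every parameter used satisfies $\beta\ge(4n)^{-2\sqrt n}=\delta^{o(1)}$. With exact data, $\delta$ is just a tolerance, and the error decreases faster than any power of the smallest $\beta$ used.

**Remark.** Suppose that $Z=X\times Y$ and the costs are Lipschitz. Restricting both players to finite $h$-nets amounts to composing the costs with nearest point maps, up to an error $O(h)$ in the tilt. So Proposition 2 applies with $\delta$ proportional to $h$, and the discretization error is $O(h\log^\kappa(1/h))$.

**Remark.** Since $w_1$ may be discontinuous, ii) does not bound $w_1(\hat x)-v_1$. For polynomial data, strategies with such a bound are given in Corollary 1.

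### C - The logarithm cannot be removed

A *rule* is any real function of $(\delta,\tilde f_1,\tilde f_2)$.

**PROPOSITION 3** *Let $Z=[0,1]\times[-1,1]$ and $f_1=x+y$. For every rule and every $\kappa\ge0$ there is a real analytic $f_2$, convex in $y$, for which the largest error on $v_1$ over all $\delta$-perturbations is not $O(\delta\log^\kappa(1/\delta))$.*

**Proof:** Fix an integer $m>\kappa$. Consider the real Banach space of bounded holomorphic functions on $|\zeta|<2$ which are real on the real axis. Let $\mathcal B$ be its open unit ball. For $\psi\in\mathcal B$ put

$$f_2^\psi(x,y)=x^m\big(y^2-2y\psi(x)\big).$$

Then $w_1(0)=1$, and $w_1(x)=x+\psi(x)$ for $x>0$. Cauchy's estimate gives $|\psi'|\le1$ on $[0,1]$, so $v_1=\psi(0)$.

Suppose that the assertion fails. Let $\mathcal B_j$ be the set of $\psi\in\mathcal B$ for which the error is at most $j\delta\log^\kappa(1/\delta)$ for all $\delta\le1/(2j)$ and all $\delta$-perturbations. These sets cover $\mathcal B$. By Baire's theorem, the closure of some $\mathcal B_j$ contains a closed ball, with centre $\psi_0$ and radius $\varepsilon>0$.

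The function $\pi_n(\zeta)=\varepsilon3^{-n}(1-\zeta)^n$ has norm at most $\varepsilon$. Also $x^m(1-x)^n\le(m/n)^m$ on $[0,1]$. Choosing $\psi_1,\psi_2\in\mathcal B_j$ close enough to $\psi_0$ and $\psi_0+\pi_n$, we obtain

$$|\psi_1(0)-\psi_2(0)|\ge\tfrac12\varepsilon3^{-n},\qquad |f_2^{\psi_1}-f_2^{\psi_2}|\le\delta_n:=3\varepsilon3^{-n}(m/n)^m.$$

The pair $(f_1,f_2^{\psi_1})$ is a $\delta_n$-perturbation of both problems. Hence, for large $n$,

$$\tfrac12\varepsilon3^{-n}\le2j\,\delta_n\log^\kappa(1/\delta_n).$$

As $\log(1/\delta_n)=O(n)$, this gives $n^m=O(n^\kappa)$, a contradiction. ■

**Remark.** The same limitation holds for exact lower equilibria. Indeed, an estimate $(\hat x,\hat y)$ of such a pair yields the estimate $\hat x+\hat y$ of $v_1$.

## 5. On the speed of the unmodified method

In this section we assume:

(5.1) $Z=\{z:h_j(z)\le0,\ j=1,\dots,s\}$ is nonempty and compact, and $f_1,f_2,h_1,\dots,h_s$ are polynomials of degree at most $d$, where $d\ge1$.

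Put

$$N=pq+p+q,\qquad e=2d+2,\qquad D=2^{(s+1)(p+1)}(2p)^p\,e^N.$$

The existence of some Hölder exponent follows from (4.2), and general effective bounds for semialgebraic functions are given in [2]. Our purpose is to find the exact power of $d$.

### A - Upper estimate

**PROPOSITION 4** *Under (5.1) there is a constant $C$ such that $0\le t(\beta)-v_1\le C\beta^{1/D}$ for all $\beta>0$.*

The proof places the graph of $t$, apart from its jumps, on an algebraic curve. It uses several copies of the follower's variable, as in [17], and a deformation by high even powers, as is customary in real algebraic geometry [3].

Recall Bézout's inequality [13]. If the degree of a complex affine algebraic set is the sum of the degrees of its irreducible components, then $\deg(V\cap V')\le\deg V\cdot\deg V'$.

**LEMMA 3** *Let $V\subset\mathbf C\times\mathbf C^n$, with first coordinate $\beta$, be defined by polynomials of degrees at most $e_1,\dots,e_r$, all $e_i\ge1$. Put $E=e_1\cdots e_r$. Let $V^0$ be the part of $V$ where a given polynomial does not vanish. Let $\Phi$ be a polynomial of degree at most $e$ which takes finitely many values on $V^0$ for each fixed $\beta$. Then some nonzero $P\in\mathbf C[\beta,t]$ satisfies $\deg_tP\le E$, $\deg P\le eE$ and $P(\beta,\Phi)=0$ on $V^0$.*

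**Proof:** Let $W$ be an irreducible component of $V$ meeting $V^0$. If $\beta$ equals a constant $\beta_W$ on $W$, put $P_W=\beta-\beta_W$. Otherwise the image of $W$ under $(\beta,\Phi)$ is an irreducible curve with finitely many points removed. Let $P_W$ be the irreducible equation of that curve.

A general vertical line meets the image in $\deg_tP_W$ points. Its preimage in $W$ has at most $\deg W$ components, and each is mapped to a single point. So $\deg_tP_W\le\deg W$. A general line gives $\deg P_W\le e\deg W$ in the same way. Since $\sum\deg W\le E$, we may take $P=\prod P_W$. ■

Let $\mathcal P$ be the compact set of polynomials in $\mathbf C[\beta,t]$ with $\deg_tP\le D$, $\deg P\le eD$ and coefficient vector of norm one.

Choose closed balls $B_1$ and $B_2$ with $Z\subset\operatorname{int}(B_1\times B_2)$, and let $c$ bound $|f_1|$ and $|f_2|$ on $B_1\times B_2$. Put $\varpi=\sum_j(h_j^+)^2$, where $h^+=\max(h,0)$.

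We introduce an auxiliary strong problem with parameters $0<\gamma\le1$ and $1\le\nu\le\Lambda$. The leader chooses $x\in B_1$ and the follower chooses $\eta=(y,\iota)\in B_2\times\{0,1\}$. Their costs are

$$F(x,\eta)=f_1(x,y)+(2c+1)\iota,$$

$$G(x,\eta,\beta)=g(x,y,\beta)+\frac1\Lambda\sum_{l=1}^qy_l^e+\begin{cases}\Lambda\varpi(x,y)&\text{if }\iota=0,\\ \nu\varpi(x,y)+\gamma&\text{if }\iota=1.\end{cases}$$

The branch $\iota=1$ penalizes strategies $x$ for which slightly infeasible responses would be much better than the feasible ones. This is what replaces a constraint qualification.

Let $\mathcal M(x,\beta)$ and $G^*(x,\beta)$ be the follower's solution set and value. Let $T(\beta)$ be the value of the auxiliary problem. Call $\beta$ *regular* if every optimal pair $(x,\eta)$ satisfies $x\in\operatorname{int}B_1$ and $\mathcal M(x,\beta)\subset\operatorname{int}B_2\times\{0,1\}$.

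**LEMMA 4** *For fixed $\gamma,\nu,\Lambda$, some $P\in\mathcal P$ satisfies $P(\beta,T(\beta))=0$ for all regular $\beta$.*

**Proof:** For integers $\mu\ge1$ put $H=F+\mu G$. Let $(x_\mu,\eta_\mu)$ minimize $H-\mu G^*$ over $B_1\times B_2\times\{0,1\}$, with value $T_\mu(\beta)$. By compactness and continuity, $T_\mu(\beta)\to T(\beta)$, and these minimizers accumulate at optimal pairs.

If $\beta$ is regular and $\mu$ is large, then $x_\mu$, $y_\mu$ and the points of $\mathcal M(x_\mu,\beta)$ are interior. The functions are $C^1$, so Danskin's theorem [8] gives

$$\nabla_yH(x_\mu,\eta_\mu,\beta)=0,\qquad \mu^{-1}\nabla_xH(x_\mu,\eta_\mu,\beta)\in\Delta(x_\mu,\beta).\tag{5.2}$$

Here $\Delta(x,\beta)$ is the affine hull of $\{\nabla_xG(x,\eta,\beta):\eta\in\mathcal M(x,\beta)\}$.

Let $k=\dim\Delta(x_\mu,\beta)$. Choose $\eta^0,\dots,\eta^k\in\mathcal M(x_\mu,\beta)$ with affinely independent gradients. At $x=x_\mu$ they satisfy

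$$\nabla_yG(x,\eta^j,\beta)=0\quad(0\le j\le k),\qquad G(x,\eta^j,\beta)=G(x,\eta^0,\beta)\quad(1\le j\le k).\tag{5.3}$$

The vectors $c_j=\nabla_xG(x,\eta^j,\beta)-\nabla_xG(x,\eta^0,\beta)$, $1\le j\le k$, are linearly independent.

At each point involved, fix $\iota$ and the set $\{j:h_j>0\}$. There are $2^{s+1}$ choices per point. The functions $G$ and $H$ then agree to first order at that point with polynomials in $(\beta,x,y)$ of degree at most $e$. We regard the resulting equations as complex systems. On each component of such a system with $\beta$ fixed, differentiating (5.3) at smooth points gives

$$c_j\cdot dx=0\qquad(1\le j\le k).\tag{5.4}$$

*Case $k<p$.* The unknowns are $x,y,y^0,\dots,y^k$. Choose $k$ rows on which the matrix $(c_1,\dots,c_k)$ has a nonzero minor. Where this minor does not vanish, the second condition in (5.2) says that

$$c_0=\nabla_xH(x,\eta,\beta)-\mu\nabla_xG(x,\eta^0,\beta)$$

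lies in the span of $c_1,\dots,c_k$. This is expressed by the vanishing of $p-k$ bordered minors, each of degree at most $pe$. The other equations number $(k+2)q+k$ and have degree at most $e$. So the product of the degrees is at most $p^pe^N$.

For fixed $\beta$, the polynomial $\Phi=H(x,\eta,\beta)-\mu G(x,\eta^0,\beta)$ has differential $c_0\cdot dx$ on the solutions. By (5.4) this vanishes where the chosen minor is nonzero, so $\Phi$ takes finitely many values there. At our point, $\Phi=T_\mu(\beta)$.

There are at most $2^{(s+1)(p+1)}(2^p-1)$ such systems. Apply Lemma 3 to each and multiply. We get a polynomial $P_\mu$ of norm one, independent of $\beta$, such that $P_\mu(\beta,T_\mu(\beta))=0$ whenever this case occurs.

*Case $k=p$.* System (5.3) has $N$ equations of degree at most $e$ and does not involve $\mu$. Consider its solutions with $\det(c_1,\dots,c_p)\ne0$. For fixed $\beta$, (5.4) leaves finitely many $x$. For fixed $(x,\beta)$, the equations $\nabla_yG=0$ have the form

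$$y_l^{e-1}=\text{a polynomial of lower degree in }y\qquad(1\le l\le q),$$

so they too have finitely many solutions.

Apply Lemma 3 with $\Phi=F(x,\eta^0)$ to each of the at most $2^{(s+1)(p+1)}$ systems, and let $P^0$ be the product. Any element of $\mathcal M(x_\mu,\beta)$ can serve as $\eta^0$. Hence, in this case, $x_\mu$ belongs to a finite set depending only on $\beta$, and $P^0(\beta,F(x_\mu,\eta))=0$ for all $\eta\in\mathcal M(x_\mu,\beta)$.

To conclude, pass to a subsequence along which $P_\mu\to P_\infty\ne0$, and fix a regular $\beta$. If the first case occurs infinitely often, then $P_\infty(\beta,T(\beta))=0$. Otherwise, along a further subsequence, $x_\mu$ is a constant $x$ and $\eta_\mu\to\eta$, with $(x,\eta)$ optimal. Then $P^0(\beta,T(\beta))=0$.

The product $P_\infty P^0$ has degree in $t$ at most

$$2^{(s+1)(p+1)}\big[(2^p-1)p^p+1\big]e^N\le D,$$

and total degree at most $eD$. It remains to normalize it. ■

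**LEMMA 5** *Let $\beta\in(0,1)$ be a continuity point of $t$, and let $\varepsilon>0$. For all small $\gamma$, then all large $\nu$, then all large $\Lambda$, the number $\beta$ is regular and $|T(\beta)-t(\beta)|\le3\varepsilon$.*

**Proof:** Choose $0<\beta'<\beta<\beta''$ with $t(\beta'')-t(\beta')<\varepsilon$. Choose $\bar x\in X$ with $m_1(\bar x,\beta'',0)<t(\beta)+\varepsilon$. Let $\gamma\le\min\{1,\varepsilon(\beta-\beta')\}$.

The function $\phi_\nu(x)=\min_{y\in B_2}[g(x,y,\beta)+\nu\varpi(x,y)]$ is continuous. On $X$ it increases pointwise to $\phi(\cdot,\beta)$ as $\nu\to\infty$. Take $\nu$ so large that

$$\phi_\nu(\bar x)+\gamma>\phi(\bar x,\beta),\qquad \nu\varpi>4c+2\ \text{ on the boundary of }B_1\times B_2.$$

For large $\Lambda$, the first inequality forces all responses to $\bar x$ to have $\iota=0$. As $\Lambda\to\infty$, they accumulate in $M(\bar x,\beta,0)$. By (2.1),

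$$\limsup_{\Lambda\to\infty}T(\beta)\le m_1(\bar x,\beta'',0)<t(\beta)+\varepsilon.$$

Also $T(\beta)\le c$, so every optimal pair has $\iota=0$. Comparison with the branch $\iota=1$ shows that such a pair satisfies

$$g(x_\Lambda,y_\Lambda,\beta)+\Lambda\varpi(x_\Lambda,y_\Lambda)\le G^*(x_\Lambda,\beta)\le\phi_\nu(x_\Lambda)+\gamma+O(1/\Lambda).$$

Every cluster point $(x,y)$ therefore lies in $Z$, and $y\in M(x,\beta,\gamma)$. By (2.1),

$$f_1(x,y)\ge t(\beta')-\gamma/(\beta-\beta')\ge t(\beta)-2\varepsilon.$$

This proves the estimate on $T(\beta)$.

For large $\Lambda$, the same inequalities give $x_\Lambda\in\operatorname{int}B_1$ and $G^*(x_\Lambda,\beta)\le2c+2$. Since $G>2c+2$ when $y\in\partial B_2$, the number $\beta$ is regular. ■

**Proof of Proposition 4:** The parameters in Lemma 5 can be chosen simultaneously for finitely many continuity points. Apply Lemma 4 and let $\varepsilon\to0$. By compactness, some $P\in\mathcal P$ vanishes at $(\beta,t(\beta))$ for these finitely many $\beta$. By the finite intersection property, one $P\in\mathcal P$ does so for all continuity points in $(0,1)$.

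Divide $P$ by a power of $\beta$ so that $P(0,\cdot)\not\equiv0$. As $t(\beta)\to v_1$ and $\deg P(0,\cdot)\le D$, small continuity points satisfy

$$|t(\beta)-v_1|^D\le C'|P(0,t(\beta))|=C'|P(0,t(\beta))-P(\beta,t(\beta))|\le C''\beta.$$

Since $t$ is monotone and bounded, the estimate extends to every $\beta>0$. ■

**COROLLARY 1** *Assume (5.1). There is a constant $C$ such that, for $0<\beta\le1$, $\gamma>0$ and every $\delta$-perturbation,*

$$|\tilde t_1(\beta,\gamma)-v_1|\le C\beta^{1/D}+\frac{\gamma+5\delta}{\beta}.$$

*Every $\alpha$-solution $x$ of the perturbed problem $\tilde Q^{\beta,\gamma}$ satisfies*

$$w_1(x)\le v_1+C\beta^{1/D}+2\,\frac{\gamma+5\delta}{\beta}+\alpha.$$

*For $\beta=\delta^{D/(D+1)}$ and $\alpha=\gamma=\delta$, both errors are $O(\delta^{1/(D+1)})$.*

**Proof:** We have $\tilde M(x,\beta,\gamma)\subset M(x,\beta,\gamma+4\delta)$. With $\sigma=(\gamma+5\delta)/\beta$, Lemma 1 gives

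$$w_1(x)-\sigma\le\tilde m_1(x,\beta,\gamma)\le m_1(x,2\beta,0)+\sigma.$$

Apply Proposition 4. ■

### B - Lower estimate

The chains of powers below are the standard examples for Łojasiewicz exponents [15]. We link $p+1$ of them through competing responses of the follower.

**PROPOSITION 5** *Let $p,q,k\ge1$ and $L=2^pk^N$. There is a problem on a box, with $f_1$ linear and $f_2$ a polynomial of degree $2k(p+1)$, and a constant $c_0>0$ such that:*

*i) $v_1=0$, and $t(\beta)\ge c_0\beta^{1/L}$ for small $\beta$;*

*ii) for small $\delta$, some polynomial $\delta$-perturbation of the same degree has weak value at least $c_0\delta^{1/L}$.*

**Proof:** Let $X=[0,1]^p$, $Y=[0,4p+1]\times[0,1]^{q-1}$ and $f_1=y_1$. Put $y_{q+1}=x_p$ and $x_0=\theta$, where $\theta\in[0,1]$ is a parameter. Define

$$\Pi(u_0,\dots,u_q)=\sum_{l=1}^q(u_l-u_{l-1}^k)^2+u_q^{2k},\qquad A_0=\sum_{l=1}^q(y_l^k-y_{l+1})^2,$$

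$$A_i=\Pi(x_i,y_1-4i,y_2,\dots,y_q)-x_{i-1}\quad(1\le i\le p),\qquad f_2^\theta=\prod_{i=0}^pA_i.$$

Our problem has $f_2=f_2^0$. Only $A_1$ depends on $\theta$, so $|f_2^\theta-f_2|\le C_1\theta$ for a constant $C_1>0$.

The factor $A_0\ge0$ vanishes at exactly one point $y^0(x)\in Y$, whose first coordinate is $x_p^{1/k^q}\le1$. For $i\ge1$, the inequality $A_i\le0$ forces $y_1\in[4i-1,4i+2]$. These intervals are pairwise disjoint and do not meet $[0,1]$.

The function $\Pi$ vanishes only at the origin. For $\theta=0$ we may therefore take any $x_p>0$, and then positive $x_{p-1},\dots,x_1$ successively so small that $A_1,\dots,A_p>0$ on $Y$. Then $w_1(x)=x_p^{1/k^q}$. Hence $v_1=0$.

For any $x$ and $\theta$, one of the following holds:

(a) every minimizer of $f_2^\theta(x,\cdot)$ has $y_1\ge3$;

(b) $y^0(x)$ is a minimizer, and $x_p^{1/k^q}\ge\theta^{1/L}$.

Indeed, if the minimum is negative, some $A_i$ with $i\ge1$ is negative at each minimizer, which gives (a). Otherwise $y^0(x)$ is a minimizer. At the point $(4i+x_i^k,x_i^{k^2},\dots,x_i^{k^q})$ all factors other than $A_i$ are positive. Thus

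$$x_i^{2k^{q+1}}-x_{i-1}\ge0\qquad(1\le i\le p).$$

Since $(2k^{q+1})^pk^q=L$, this gives (b).

The weak value for $f_2^\theta$ is therefore at least $\theta^{1/L}$. Taking $\theta=\delta/C_1$ proves ii).

The alternative with $\theta=0$ also shows that $w_1(x)\ge x_p^{1/k^q}$ for every $x$. Now take $\theta=\beta/(2C_1)$. In case (a), the minimizers of $f_2^\theta(x,\cdot)$ belong to $M_2(x,\beta)$, so (2.2) gives $m_1(x,\beta,0)\ge3-1=2$. In case (b), $m_1(x,\beta,0)\ge w_1(x)\ge\theta^{1/L}$. This proves i). ■

**Remark.** Take $k=\lfloor d/(2p+2)\rfloor$ and $s=2(p+q)$. For fixed $p$ and $q$, Propositions 4 and 5 show that the best exponent valid for all problems of degree at most $d$ on boxes has order exactly $d^{-(pq+p+q)}$ as $d\to\infty$.

**Remark.** By ii) and (2.2), no choice of $\beta$ brings the worst error of $\tilde t_1(\beta,0)$ below $c_0\delta^{1/L}$ on this problem. The same limit applies to any rule whose output is a guaranteed upper bound for the weak value of every polynomial problem compatible with the data. The rule of section 4 gives no such guarantee, and on this same problem its error is $O(\delta\log^\kappa(1/\delta))$.

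## References

1. Bach, F. (2021), On the effectiveness of Richardson extrapolation in data science, *SIAM Journal on Mathematics of Data Science* **3**: 1251–1277.
2. Basu, S. and Mohammad-Nezhad, A. (2022), Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.
3. Basu, S., Pollack, R. and Roy, M.-F. (2006), Algorithms in real algebraic geometry, second edition. Springer, Berlin.
4. Bergounioux, M. and Haddou, M. (2006), A regularization method for ill-posed bilevel optimization problems, arXiv:math/0603741.
5. Cao, Q., Zeng, B., Zeng, S. and Zhang, J. (2026), Single-loop gradient algorithms for pessimistic bilevel optimization problems, arXiv:2609.11183.
6. Caruso, F., Ceparano, M.C. and Morgan, J. (2024), Lower Stackelberg equilibria: from bilevel optimization to Stackelberg games, CSEF Working Paper 715.
7. Caruso, F., Lignola, M.B. and Morgan, J. (2020), Regularization and approximation methods in Stackelberg games and bilevel optimization, CSEF Working Paper 541.
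8. Danskin, J.M. (1967), The theory of max-min and its application to weapons allocation problems. Springer, Berlin.
9. Demanet, L. and Townsend, A. (2019), Stable extrapolation of analytic functions, *Foundations of Computational Mathematics* **19**: 297–331.
10. van den Dries, L. (1986), A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bulletin of the American Mathematical Society* **15**: 189–193.
11. Fiacco, A.V. and McCormick, G.P. (1968), Nonlinear programming: sequential unconstrained minimization techniques. Wiley, New York.
12. Fulton, W. (1984), Intersection theory. Springer, Berlin.
13. Heintz, J. (1983), Definability and fast quantifier elimination in algebraically closed fields, *Theoretical Computer Science* **24**: 239–277. See also [12, Chapter 8].
14. Jeyakumar, V., Lasserre, J.B., Li, G. and Pham, T.S. (2016), Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems, *SIAM Journal on Optimization* **26**: 753–780.
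15. Kollár, J. (1999), An effective Łojasiewicz inequality for real polynomials, *Periodica Mathematica Hungarica* **38**: 213–221.
16. Lepskii, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and its Applications* **35**: 454–466.
17. Li, G., Mordukhovich, B.S., Nghia, T.T.A. and Pham, T.S. (2018), Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Mathematical Programming* **168**: 313–346.
18. Loridan, P. and Morgan, J. (1996), Weak via strong Stackelberg problem: new results, *Journal of Global Optimization* **8**: 263–287.
19. Molodtsov, D.A. (1976), The solution of a class of non antagonistic games, *USSR Computational Mathematics and Mathematical Physics* **16**.
20. Morgan, A.P., Sommese, A.J. and Wampler, C.W. (1992), A power series method for computing singular solutions to nonlinear analytic systems, *Numerische Mathematik* **63**: 391–409.
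21. Parra, J. and Salas, D. (2026), Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming, arXiv:2611.27717.
22. Royset, J.O. (2024), On stability in optimistic bilevel optimization, arXiv:2408.13323.
23. Stein, O. and Zemkoho, A. (2026), A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014.
24. Trefethen, L.N. (2013), Approximation theory and approximation practice. SIAM, Philadelphia.
25. Yang, Z., Jiang, R. and Yue, M.-C. (2026), Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions, arXiv:2612.13051.
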